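# Worst-case linear responses of marginal densities for small-noise SDEs on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the parameter-derivative of the marginal log-density of an SDE can become, over all time horizons, when nothing is assumed about hyperbolicity or the mixing rate. The SDE lives on the $M$-dimensional torus, its noise is uniformly elliptic of size $\varepsilon$, and its coefficients obey fixed derivative bounds. The parameter may enter both drift and diffusion. For time-dependent coefficients, the largest possible response is $\exp(\Theta(\varepsilon^{-2M/(M+2)}))$. The usual estimate by the mixing time gives only $\exp(O(\varepsilon^{-2}))$.

For autonomous coefficients and $M\ge2$, the response is polynomially bounded in $1/\varepsilon$, uniformly in the point and the horizon. The largest response to a unit drift perturbation is $\varepsilon^{-3M/2-1+o(1)}$ in each $L^q$ norm of the marginal law, $1\le q<\infty$. Both lower bounds use additive noise, a constant perturbing force, and a drift that depends on $\varepsilon$.

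## 1. Introduction

### 1.1. Main results

Consider the Itô SDE on $\mathbb T^M=\mathbb R^M/\mathbb Z^M$,
$$dx_t=F^\gamma_t(x_t)\,dt+\varepsilon\,\sigma^\gamma_t(x_t)\,dB_t,\qquad 0<\varepsilon\le\tfrac12,$$
with any initial law independent of $\gamma$. Let $h_T$ be the density of $x_T$, and let $\delta:=\partial/\partial\gamma$ at $\gamma=0$.

Ni [1] gave a pathwise divergence-kernel formula for $\delta\log h_T$, and used it to train generative models of depth $T$. The formula is designed for long horizons and nonhyperbolic dynamics. This paper asks how large the derivative itself can be in that generality. The answer depends on whether the coefficients may vary in time.

Write $a:=\sigma\sigma^T$. We assume that the coefficients are smooth in the sense of Section 2 and that, at $\gamma=0$ and all times,
$$a\ge K^{-1}I,\qquad \|a\|_{C^3}+|\partial_ta|\le K,\qquad |F|+|\nabla F|+\varepsilon|\nabla^2F|\le K. \tag{1}$$
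Every fixed smooth autonomous elliptic system satisfies (1) for some $K$. We measure the perturbation by
$$S:=\varepsilon^{-1}\|\delta F\|_\infty+\|\delta a\|_\infty+\varepsilon\|\nabla\delta a\|_\infty .$$

**Theorem 1** (time-dependent systems). *Let $M\ge1$.*

*(a) Under (1), there is $C=C(M,K)$ such that for all $T\ge1$,*
$$\sup_y|\delta\log h_T(y)|\le S\exp\big(C\varepsilon^{-2M/(M+2)}\big).$$

*(b) There are $K,c>0$ depending only on $M$ with the following property. For every small $\varepsilon$ there is a system satisfying (1), with $\sigma^\gamma=I$ and $\delta F$ a constant unit vector, such that for some starting point and some $T\ge1$,*
$$\int|\delta\log h_T|\,h_T\ge S\exp\big(c\,\varepsilon^{-2M/(M+2)}\big).$$

**Theorem 2** (autonomous systems). *Let $M\ge2$, and let $F^\gamma,\sigma^\gamma$ be independent of $t$.*

*(a) Under (1), for every $\iota>0$ there is $C=C(M,K,\iota)$ such that for all $T\ge1$ and all $y$,*
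$$|\delta\log h_T(y)|\le CS\,\varepsilon^{-3M/2-\iota}\Big(1+\log_+\frac1{h_T(y)}\Big)^3 .$$
*Hence $\|\delta\log h_T\|_{L^q(h_T)}\le C_qS\varepsilon^{-3M/2-\iota}$ for $q<\infty$, and $\|\delta\log h_T\|_\infty\le CS\varepsilon^{-3M/2-6-\iota}$.*

*(b) For every small $\varepsilon$ there is an autonomous system of the kind in Theorem 1(b) such that, for some starting point and some $T\ge1$,*
$$\int|\delta\log h_T|\,h_T\ge cS\,\big(\varepsilon\log\tfrac1\varepsilon\big)^{-3M/2}.$$

The exponent in Theorem 1 comes from a balance. A well of width $\rho\varepsilon$ can hold a particle for a time $e^{c\rho^2}$, and the torus has room for $(\rho\varepsilon)^{-M}$ such wells. With $w$ wells, a time-dependent drift can amplify a bias by $e^{cw}$, but this takes time $e^{Cw}$. The two constraints meet at $w=\rho^2=\varepsilon^{-2M/(M+2)}$. Part (a) says that no other mechanism does better.

The theorems compare with the available estimates as follows.

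1. Likelihood-ratio bounds grow like $\sqrt T$. Ours do not depend on $T$.
2. Bounds through loss of memory cost a mixing time, which is $e^{c/\varepsilon^2}$ already for a double well. Ours are much smaller.
3. The upper bounds are pointwise for the log-density, so they control likelihood gradients for any data.
4. They allow multiplicative noise and perturbations of the diffusion, under which the path measures are in general mutually singular.

### 1.2. Literature review

#### 1.2.1. Linear response methods

Existence of the linear response of a random system is usually deduced from a spectral gap or from uniform loss of memory. See Hairer and Majda [4], and Galatolo and Lucarini [5] for nonautonomous systems. Del Sarto et al. [6] optimize the response of a given SDE on the torus over drift perturbations. Birrell [7] obtains long-time sensitivity bounds, for both drift and diffusion, from functional inequalities. The long-time constants in such approaches depend on ergodic rates.

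The divergence-kernel method [1, 2, 3] represents scores and responses of densities as conditional expectations. It does not say how much cancellation occurs in the conditioning. We know of no earlier bound, uniform in $T$ and over the class (1), that improves on the order of the mixing time.

#### 1.2.2. Systems with finite memory

For a chain with $w$ states, a small relative change of the transition probabilities changes the *stationary* law by at most $O(w)$ times as much, whatever the mixing time. This is due to O'Cinneide [8]; see also [9] and the related bound of Hellman and Cover [10]. Gao, Chun and Horowitz [11] bound stationary responses of one-dimensional diffusions.

Time-dependent finite chains appear in complexity theory as read-once branching programs. Their response to a biased coin is the *coin problem* of Brody and Verbin [12]. Steinberger [13] and Chattopadhyay, Hatami, Reingold and Tal [14] give bounds of the form $(C\log N)^w$ for $N$ steps. Our Lemma 4 uses their monotonization, collision and restriction ideas. We refine the induction, in the spirit of Rossman's bound for formulas [15], to avoid a logarithmic loss in the exponent. A diffusion has no fixed number of states, so we apply the lemma at every scale between $\varepsilon^{2/(M+2)}$ and $1$.

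We also use Nummelin splitting [16] and regenerative likelihood ratios [17]. A finite-state relative of Lemma 6 is Yao's steepest-increase inequality [18]. Our first example implements the AND–OR amplifier of Valiant [19], whose relevance to the coin problem is known from [12]. The second uses the Erlang clock [20].

### 1.3. Structure of paper

Section 2 fixes notation. Section 3 proves Theorem 1(a), beginning with one time step. Section 4 proves Theorem 2(a). Section 5 constructs the two examples. Section 6 discusses generative models and the limits of the results.

## 2. Notations and assumptions

The coefficients are smooth in $(\gamma,t,x)$, except that $F$ may jump at a discrete set of times. Assumption (1) holds throughout. The constants $C,c>0$ depend only on $M$ and $K$, and in Section 4 also on $\iota$.

We cut $[0,T]$ into $\lfloor T\rfloor$ equal *steps*, whose length is in $[1,2]$. Kernels act on functions on their right and on measures on their left. Inequalities between kernels are inequalities between measures. We write $\|\cdot\|$ for the operator norm on bounded functions, and for the total variation norm. The perturbation of a product of kernels is given by the Leibniz rule.

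The function $\eta(\phi):=\phi\log(e/\phi)$ is concave and increasing on $[0,1]$. If $0\le Y\le1$ has mean $\phi$, then Jensen's inequality gives
$$\mathbb E[YX]\le\phi\log\big(\mathbb E e^X/\phi\big). \tag{2}$$

## 3. Derivation of the bound for time-dependent systems

### 3.1. One-step system

Let $P$ be the kernel of one step and $p(x,y)$ its density. Let $f$ be the flow map of $F$ over that step. It is bi-Lipschitz with constant $C$. Put $r(x,y):=\operatorname{dist}(f(x),y)/\varepsilon$.

**Lemma 3** (one-step bounds).
$$c\,e^{-Cr^2}\le\varepsilon^Mp\le Ce^{-cr^2},\qquad |\delta\log p|\le CS(1+r^2). \tag{3}$$

*Proof.* Rescale time so that the step is $[0,1]$. We use [21, Theorem 1.2(i) and Remark 1.3]. It concerns SDEs in $\mathbb R^M$ whose diffusion is bounded, uniformly elliptic and Hölder in space, and whose drift is Lipschitz in space and bounded at the origin. On bounded time intervals, the transition density lies between two Gaussian kernels centered on the deterministic flow, with constants depending only on these bounds.

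Apply this to the lift of $(x_t-f_{s,t}(x))/\varepsilon$, where $f_{s,t}$ is the flow of $F$. Its drift is $C$-Lipschitz and vanishes at $0$. Summing over lattice translates, $p_{s,t}(x,y)$ is bounded above and below by expressions of the form
$$C^{\pm1}(\varepsilon^2(t-s))^{-M/2}\exp\Big(-C^{\mp1}\frac{\operatorname{dist}(f_{s,t}(x),y)^2}{\varepsilon^2(t-s)}\Big). \tag{4}$$
This proves the first claim.

Next we derive a gradient estimate by Hamilton's method [22]. Both Kolmogorov equations have the form $\partial_tu=\mathcal Au+bu$, after reversing time in the backward one. Here $\mathcal A=\frac{\varepsilon^2}2\Delta_g+Z\cdot\nabla$ and $g=a^{-1}$. By (1), the quantities $|Z|$, $|\nabla Z|$, $|b|$, $\varepsilon|\nabla b|$, $|\partial_tg|$ and $|\mathrm{Ric}_g|$ are at most $C$.

For a solution with $0<u\le U$, put $W:=\varepsilon^2|\nabla u|_g^2/(2u)$ and $H:=u\log(e^2U/u)$. Bochner's formula and the chain rule give
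$$(\partial_t-\mathcal A)W\le C(W+u),\qquad(\partial_t-\mathcal A)H\ge W-CH .$$
So $te^{-Ct}W-e^{3Ct}H$ is a subsolution for $t\le1$, and it is negative at $t=0$. By the maximum principle,
$$\varepsilon^2|\nabla\log u|^2\le Ct^{-1}\log(e^2U/u).$$

Fix $x,y$, and put $v_t:=p_{0,t}(x,\cdot)$ and $u_t:=p_{t,1}(\cdot,y)$. Apply the gradient estimate on $[t/2,t]$ and on $[t,(1+t)/2]$. With (4), we get
$$\varepsilon|\nabla\log v_t|\le C\sqrt{\ell/t},\qquad\varepsilon|\nabla\log u_t|\le C\sqrt{\ell'/(1-t)},$$
where
$$\ell:=\log\frac{C(\varepsilon^2t)^{-M/2}}{v_t}\ge1,\qquad\ell':=\log\frac{C(\varepsilon^2(1-t))^{-M/2}}{u_t}\ge1 .$$

Duhamel's formula and one integration by parts give the divergence formula
$$\delta p(x,y)=\int_0^1\!\!\int\Big(\delta F-\frac{\varepsilon^2}2\operatorname{div}\delta a-\frac{\varepsilon^2}2\delta a\,\nabla\log v_t\Big)\cdot\nabla\log u_t\;v_tu_t\,dz\,dt .$$
It is first obtained against a smooth test function of $y$. The absolute convergence shown next justifies Fubini's theorem.

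The integrand is at most $CS(t(1-t))^{-1/2}(\ell+\ell')v_tu_t$ in absolute value. The function $v_tu_t/p(x,y)$ is a probability density, and (4) gives $\int\sqrt{v_tu_t}\le C(t(1-t))^{M/4}$. Therefore
$$\int e^{(\ell+\ell')/2}\,\frac{v_tu_t}{p(x,y)}\,dz\le\frac{C}{\varepsilon^Mp(x,y)}\le Ce^{Cr^2}.$$
By Jensen's inequality, $\ell+\ell'$ has mean at most $C(1+r^2)$ under this density. Integrate in $t$. ∎

For a cube $Q$ with center $x_Q$, let $\nu_Q$ be the probability density proportional to $\exp(-Cr(x_Q,\cdot)^2)$, with $C$ large. Its normalizing constant is comparable to $\varepsilon^M$. If $Q$ has side at most $\rho\varepsilon$, then $|r(x,y)-r(x_Q,y)|\le C\rho$ for $x\in Q$. So (3) gives
$$P(x,\cdot)\ge c_0e^{-C_0\rho^2}\nu_Q\qquad(x\in Q). \tag{5}$$

### 3.2. Many-step systems with finitely many states

**Lemma 4** (response of a $w$-state system). *Let $P_1,\dots,P_N$ be stochastic $w\times w$ matrices. Let $\delta P_t$ have zero row sums, with $|\delta P_t|\le P_t$ entrywise. For a probability vector $\mu$ and $\Phi\in[0,1]^w$, put $\phi:=\mu P_1\cdots P_N\Phi$. Then for every $0<\theta\le1$,*
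$$|\delta\phi|\le(C/\theta)^{2w}N^\theta\,\eta(\phi).$$

*Proof.* A *program* of width $w$ starts from a fixed state and updates it by $s_t=g_t(s_{t-1},b_t)\in\{1,\dots,w\}$. The $b_t$ are independent uniform signs. Its output is $Y=\Phi(s_N)\in[0,1]$. Let $G(w,N)$ be the least constant such that
$$\sum_t|\mathbb E[b_tY]|\le G(w,N)\,\eta(\mathbb EY)$$
for all programs of width $w$ and length at most $N$. Each term is at most $\mathbb EY$, so $G$ is finite. Also $G(1,N)=G(w,0)=0$.

Draw $s_0\sim\mu$, and draw independent random maps $g_t(\cdot,\pm1)$ with transition matrices $P_t\pm\delta P_t$. Then $\mathbb EY=\phi$ and $\sum_t\mathbb E[b_tY]=\delta\phi$. Condition on $s_0$ and the maps, and use the concavity of $\eta$. This gives $|\delta\phi|\le G(w,N)\eta(\phi)$, so it remains to bound $G$.

*Creating collisions.* Order the states at time $t$ by their expected output, breaking ties arbitrarily. Whenever $g_t(s,1)<g_t(s,-1)$, swap these two values. This preserves the law of $(s_t)$ and does not decrease any $|\mathbb E[b_tY]|$.

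If both maps $g_t(\cdot,\pm1)$ are now bijections, they coincide, because one dominates the other. Such a step contributes nothing, and we absorb it into the next step or the output. So we may assume that each $g_t(\cdot,b_t)$ is non-injective with probability at least $1/2$.

*Restricting.* Fix $m\ge3$ and a residue class of times modulo $m$. Condition on the signs outside this class, and let $Y'$ be the conditional mean of $Y$. At most one time in the class has fewer than $m-1$ steps after it; set it aside. Call another time in the class *good* if one of the next $m-1$ maps is non-injective, and *bad* otherwise.

Times are bad independently, with probability at most $2^{1-m}$. Let $B$ be the number of bad times and put $N':=\lfloor2^{2-m}N\rfloor$. Then $\mathbb Ee^B\le e^{N'+1}$, so $\mathbb Ee^{(B-N')_+}\le4$.

If we freeze all signs except the good ones, we get a program of width $w-1$. Its states are those reached $m-1$ steps after the good times. If we freeze all signs except the first $N'$ bad ones, we get a program of width $w$ and length at most $N'$. Each remaining time contributes at most $Y'$. By concavity, the whole class contributes at most
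$$\big(G(w-1,N)+G(w,N')\big)\eta(\mathbb EY)+\mathbb E\big[Y'(1+(B-N')_+)\big].$$
The last term is at most $3\eta(\mathbb EY)$ by (2). Summing over the classes,
$$G(w,N)\le m\big(G(w-1,N)+G(w,N')+3\big).$$

Choose $m\le C\theta^{-2}$ with $m2^{(2-m)\theta}\le1/2$. Induction on $w$ and $N$ gives $G(w,N)\le(8m)^wN^\theta$, since the three terms are at most $\frac18$, $\frac12$ and $\frac38$ of this bound. ∎

### 3.3. Many-step SDE

*Proof of Theorem 1(a).* Put $D:=\varepsilon^{-2M/(M+2)}$ and $\rho_j:=2^j\sqrt D$. Let $J\le C\log(1/\varepsilon)$ be the first index with $\rho_J\varepsilon\ge1$. For $0\le j\le J$, divide the torus into $w_j:=\lceil1/(\rho_j\varepsilon)\rceil^M$ equal cubes. Then
$$w_j\le C2^{-jM}D,\qquad w_J=1 .$$

For step $t$, let $E_t^j(x,\cdot):=\nu_Q$, where $Q$ is the cube of level $j$ containing $x$. Put $\alpha_j:=2^{-j-2}c_0e^{-C_0\rho_j^2}$ and $\alpha:=\sum_j\alpha_j$. By (5),
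$$P_t=\sum_j\alpha_jE_t^j+(1-\alpha)R_t,$$
where $R_t$ is a Markov kernel with $(1-\alpha)R_t\ge P_t/2$. Assign the whole perturbation to this remainder:
$$\delta E_t^j:=0,\qquad\delta R_t:=\delta P_t/(1-\alpha).$$
Since $r\le C/\varepsilon$, there is $\Lambda=C\varepsilon^{-2}$ such that all these kernels have densities in $[e^{-\Lambda},e^\Lambda]$, and
$$|\delta R_t|\le S\Lambda R_t,\qquad\alpha_J\ge e^{-\Lambda}.$$

Give each step, independently, the label $j$ with probability $\alpha_j$, and no label otherwise. For a labeling $\omega$, use $E_t^j$ at steps labeled $j$ and $R_t$ at the others. Let $h^\omega$ be the resulting terminal density. By multilinearity,
$$h_T=\mathbb Eh^\omega,\qquad\delta h_T=\mathbb E\,\delta h^\omega .$$

The kernel $E_t^J$ forgets its input. So only the $\tau$ steps after the last label $J$ contribute to $\delta h^\omega$. If there is no such label, $\tau$ is the total number of steps. We have $\mathbb E\tau^2\le2e^{2\Lambda}$ and $|\delta h^\omega|\le S\Lambda\tau e^\Lambda$.

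Put $N_j:=\lceil A\Lambda/\alpha_j\rceil$, with $A$ a large constant. Call $\omega$ *regular* if, within the last $N_J$ steps, any $N_j$ consecutive steps contain a label $j$, for every $j$. The other labelings have probability at most $(J+1)N_Je^{-A\Lambda}$. By Cauchy–Schwarz, for $A$ large they contribute at most $Se^{-\Lambda}\le Sh_T$ to $|\delta h_T|$.

Fix a regular $\omega$. Consider runs of consecutive steps, among the last $\tau$, that contain no label $\ge j$. Let $\Gamma_j$ be the least constant such that $|\delta\Pi|\le\Gamma_j\Pi$ for the product $\Pi$ over every such run. Then
$$\Gamma_0\le S\Lambda N_0\le Se^{CD},\qquad|\delta h^\omega|\le\Gamma_Jh^\omega .$$

A run with no label $\ge j+1$ has fewer than $N_{j+1}$ steps. Omitting time indices, its product is
$$\Pi_0E^j\,\Pi_1E^j\cdots\Pi_{k-1}E^j\;\Pi_k,\qquad|\delta\Pi_i|\le\Gamma_j\Pi_i .$$
If $k\ge1$, remove the last factor and evaluate the density at $(x,y)$. The result is $e^\Lambda$ times the expected output of a $k$-step chain on the $w_j$ cubes. Its first step has law $\Pi_0(x,Q)$, and its later steps have matrices $(\nu_Q\Pi_i)(Q')$. Its output is $e^{-\Lambda}\nu_Q(y)\in[e^{-2\Lambda},1]$. Lemma 4 with $\theta=8^{-j}$ therefore gives
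$$\Gamma_{j+1}\le\Gamma_j\Big(1+3\Lambda\,(C8^j)^{2w_j}N_{j+1}^{8^{-j}}\Big).$$

Since $\log N_{j+1}\le C4^jD$, we obtain
$$\log\frac{\Gamma_J}S\le CD+C\sum_{j<J}\Big(\log\Lambda+(j+1)2^{-jM}D+2^{-j}D\Big)\le CD .$$
Average over $\omega$. ∎

## 4. Derivation of the bound for autonomous systems

Now $M\ge2$, and all steps have the same kernel $P$. Put $n:=\varepsilon^{-M}\ge\varepsilon^{-2}$. We first show that, after a long time $s$, the law changes little over times much shorter than $s/n$. We then split $\delta P$ into pieces of total weight about $Sn$, and show that each piece has a response of order about $\sqrt n$ at most.

### 4.1. Preparations

**Lemma 5** (short horizons). *For a probability measure $\mu$ and $0\le\Phi\le1$,*
$$|\mu\,\delta(P^s)\Phi|\le CS\sqrt s\;\eta(\mu P^s\Phi).$$

*Proof.* The left side is $|\mathbb E[\Phi(x_s)X]|$, where $X:=\sum_{t<s}\delta\log p(x_t,x_{t+1})$. The summands are martingale differences. By (3), they have bounded conditional exponential moments at scale $CS$. Hence $\mathbb E\exp(|X|/(CS\sqrt s))\le e$ for large $C$. Apply (2). ∎

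We use the splitting of [16]. If $P(x,\cdot)\ge\alpha\nu_Q$ for $x\in Q$, then a step from $x$ is, with probability $\alpha$, a *regeneration*, in which the new position is drawn from $\nu_Q$. Let $\hat x_t$ be the symbol $Q$ when $x_t$ was drawn in this way, and let $\hat x_t=x_t$ otherwise. Extend functions by $u(Q):=\nu_Qu$. Then $(P^{N-t}\Phi)(\hat x_t)$ is a martingale in the filtration of $\hat x$.

We also need a case of the martingale variation inequality [23]. If $U$ is a martingale with $|U|\le1$, then
$$\mathbb E\sup\sum_{i\le m}|U_{b_i}-U_{a_i}|\le4\sqrt m, \tag{6}$$
where the supremum is over families of at most $m$ non-overlapping intervals. Indeed, the number of such increments larger than $\lambda$ is at most the number of successive moves of $U$ by $\lambda/2$. By optional stopping, that number has mean at most $4/\lambda^2$. Integrate $\min(m,4/\lambda^2)$ over $\lambda$.

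**Lemma 6** (regularity in time). *There is an integer $s_0\le Cn^3\varepsilon^{-\iota}$ such that, for $j\ge1$ and $s\ge js_0$,*
$$\|P^s(I-P)^j\|\le(Cnj/s)^j .$$

*Proof.* By taking products, it suffices to treat $j=1$. The function $\kappa(s):=\|P^s(I-P)\|$ is nonincreasing. Apply Lemma 5 to the family $(1+\gamma)(F,a)$, for which $S\le C/\varepsilon$. This family is a change of time, so $\delta(P^s)$ is the elapsed time multiplied by the time derivative of the semigroup. It follows that
$$\kappa(s)\le C/(\varepsilon\sqrt s). \tag{7}$$

Fix a small $\theta>0$. We claim that, for $B=B(\theta)$ large and $s\ge s_1:=\lceil B\varepsilon^{-2}n^2\log^2n\rceil$,
$$\kappa(s)\ge Bn/s\quad\Longrightarrow\quad\kappa(4s)\le4\theta\,\kappa(s). \tag{8}$$

Write $\kappa=\kappa(s)$. Divide the torus into at most $Cn$ cubes of side at most $\varepsilon$, and split with one constant $\alpha$ given by (5). Regenerations then occur independently at each step.

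For $|\Phi|\le1$, put $u_t:=P^{4s+1-t}\Phi$ and $v_t:=u_{t+1}-u_t$. On $[0,2s]$ we have $|v_t|\le\kappa$ and $|v_{t+1}-v_t|\le\kappa^2$. Start the chain at $x$. Both $U_t:=u_t(\hat x_t)$ and $V_t:=v_t(\hat x_t)$ are martingales, and $V_0=P^{4s}(I-P)\Phi(x)$.

Take $k:=\lceil s/W\rceil$ consecutive windows of length $W:=\lfloor\theta/\kappa\rfloor\le s$. In a window, let $a$ be the first time at which $\hat x$ is a symbol, and let $b$ be the last time at which it is that symbol. Call $[a,b)$ a loop, and repeat from the next symbol after $b$. There are at most $Cn$ loops in the window. The longest gap between regenerations has mean at most $C\log W$. So the expected time outside the loops is at most $Cn\log W$.

On a loop with symbol $Q$, we have $U_b-U_a=\sum_{a\le t<b}v_t(Q)$. Since $V_a=v_a(Q)$,
$$|V_t-v_t(Q)|\le\kappa^2W+\operatorname{osc}V,$$
where the oscillation is over the window. By Doob's inequality and orthogonality, the $k$ oscillations have total mean at most $C\kappa\sqrt k$.

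Now use $kWV_0=\mathbb E\sum_{t<kW}V_t$, and apply (6) to all the loops together. This gives
$$\kappa(4s)\le C\sqrt{\frac n{sW}}+\kappa^2W+C\kappa\sqrt{\frac Ws}+C\kappa\,\frac{n\log W}W .$$
The second term is at most $\theta\kappa$. The first and third are at most $C\kappa/\sqrt{\theta B}$, since $\kappa\ge Bn/s$. By (7), $W\ge c\theta\sqrt B\,n\log n$, so the fourth is at most $\theta\kappa$ for large $B$. This proves (8).

By (8), $4s\,\kappa(4s)\le\max\{16\theta\,s\kappa(s),\,4Bn\}$ for $s\ge s_1$. By (7), $s_1\kappa(s_1)\le C_\theta n\varepsilon^{-3}$. Hence $s\kappa(s)\le C_\theta n$ at $s=4^is_1$ whenever $(16\theta)^i\le\varepsilon^3$. For $\theta$ small in terms of $\iota$, this holds as soon as $4^i\ge\varepsilon^{-\iota/2}$. Finally $s_1\le Cn^3\varepsilon^{-\iota/2}$, and monotonicity covers the intermediate values of $s$. ∎

### 4.2. Local perturbations

The relative size of $\delta p$ is large on long jumps. We compensate by grouping the starting points of long jumps into larger cubes.

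Call a signed kernel $\Delta$ *local* if it has zero mass, vanishes for $x$ outside a cube $Q$, and satisfies for $x\in Q$
$$P(x,\cdot)\ge\alpha\nu_Q+|\Delta|(x,\cdot),\qquad|\Delta|(x,\mathbb T^M)\le q\alpha,\qquad|\Delta|(x,\cdot)\le q^{-C_1}\alpha\nu_Q . \tag{9}$$
The numbers $\alpha>0$ and $0<q\le1/4$ may depend on $\Delta$. The constant $C_1=C_1(M,K)$ does not.

**Lemma 7** (decomposition). *We can write $\delta P=\sum_ic_i\Delta_i$, with each $\Delta_i$ local and $\sum_i|c_i|\le CSn\log(1/\varepsilon)$.*

*Proof.* For $\rho=1,2,4,\dots$ up to $C/\varepsilon$, let $\Omega_\rho$ be the shell $\{\rho\le r<2\rho\}$, except that $\Omega_1:=\{r<2\}$. Divide the torus into at most $Cn\rho^{-M}$ cubes of side at most $c_1\rho\varepsilon$. For each of them put
$$\Delta(x,y):=\frac{1_Q(x)}{AS\rho^2}\left(\delta p\,1_{\Omega_\rho}-p\,1_{\{r<1\}}\,\frac{\int_{\Omega_\rho}\delta p\,dy'}{\int_{\{r<1\}}p\,dy'}\right).$$
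Multiplied by $AS\rho^2$, these kernels sum to $\delta P$, because $\int\delta p\,dy=0$. The coefficients sum to at most $CSn\sum_\rho\rho^{2-M}\le CSn\log(1/\varepsilon)$.

By (3), for $A$ large we have $|\Delta|\le p/2$ and $|\Delta|(x,\mathbb T^M)\le CA^{-1}e^{-c\rho^2}$. Put
$$\alpha:=\tfrac12c_0e^{-C_0c_1^2\rho^2},\qquad q:=\tfrac14e^{-c\rho^2/2}.$$
For $c_1$ small and $A$ large, the first two conditions in (9) follow from these bounds and (5). On the support of $\Delta$ we have $r(x_Q,y)\le C\rho$. So $|\Delta|\le Ce^{C\rho^2}\alpha\nu_Q$, which gives the third. ∎

For a local $\Delta$, split each step from $Q$ in three ways. It is a regeneration, with law $\alpha\nu_Q$; or a *marked* step, with law $|\Delta|(x,\cdot)$; or an ordinary step. Let $\xi_t$ be the sign of $\Delta(x_t,x_{t+1})$ at a marked step, and $0$ otherwise. We add these signs to the filtration. They are martingale differences.

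A *cycle* is the sequence of positions from one regeneration up to, but not including, the next. Let $\tau$ be its length and $Z$ its number of marks. Since $p$ is bounded below, $\mathbb E\tau<\infty$.

**Lemma 8** (cycles and resolvents). *Let $\Delta$ be local.*

*(a) Let $\psi$ be either $\min(\tau/N,1)$ or the sum of a bounded function $\Phi\ge0$ along the cycle. Then for all $k\ge0$,*
$$\mathbb E[Z\psi;\,Z>k]\le C2^{-k}\,\mathbb E\psi .$$

*(b) Let $0<z\le1/2$ and $\mathcal G:=\sum_{t\ge0}(1-z)^tP^t$. Then $|\mathcal G\Delta\mathcal G\Phi|\le C\mathcal G\Phi$ for bounded $\Phi\ge0$.*

*Proof.* (a) The marks cut the cycle into segments numbered $0,\dots,Z$. The value of $\psi$ on the cycle is at most the sum of its values on the segments. On a segment started from $\nu_Q$, its mean is at most $\mathbb E\psi$.

Given a whole segment, (9) shows that it ends with a mark with probability at most $q$. It also shows that the sub-probability law of the landing point of that mark is at most $q^{-C_1}\nu_Q$. Use the second fact for the mark that begins segment $j$, and the first for the other marks. For $0\le j\le l$, we get
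$$\mathbb E[\psi(\text{segment }j);\,Z\ge l]\le q^{\,l-1-C_1}\,\mathbb E\psi .$$
Thus $\mathbb E[\psi;Z=l]\le(l+1)4^{1+C_1-l}\,\mathbb E\psi$ for $l\ge C_1+1$. For smaller $l$ use the bound $\mathbb E\psi$. Multiply by $l$ and sum.

(b) Fix $x$. Consider the chain that restarts at $x$ with probability $z$, and otherwise moves by $P+\gamma\Delta$. Its stationary mean of $\Phi$ is $z\mathcal G\Phi(x)$ at $\gamma=0$, with derivative $z(1-z)\mathcal G\Delta\mathcal G\Phi(x)$.

At $\gamma=0$, this chain satisfies (9) with $\alpha$ and $\Delta$ multiplied by $1-z$, so part (a) applies to it. The stationary mean is the ratio of cycle means $\mathbb E\sum_{t<\tau}\Phi(x_t)\big/\mathbb E\tau$. The likelihood ratio of a cycle is $\prod_t(1+\gamma\xi_t)$, and $|\sum_t\xi_t|\le Z$. By (a), we may differentiate both cycle means, and each has logarithmic derivative at most $C$ in absolute value. ∎

### 4.3. Many-step response

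**Proposition 9** (response of an observable). *Let $0\le\Phi\le1$, $\phi:=\mu P^N\Phi>0$, and $L:=\log(n/\phi)$. Then*
$$|\mu\,\delta(P^N)\Phi|\le CSn^{3/2}\varepsilon^{-\iota}L^3\phi .$$

*Proof.* Choose an integer $1\le k\le CL$ with $k2^{-k}\le(\phi/n)^2$. With $c$ small, put
$$s:=\max\{\lfloor c\phi N/n\rfloor,\ (k+1)s_0\},\qquad\text{so that}\quad N/s\le Cn/\phi . \tag{10}$$
We must bound $\sum_{t<N}\mu_t\,\delta P\,u_{t+1}$, where $\mu_t:=\mu P^t$ and $u_t:=P^{N-t}\Phi$.

*Step 1: the terms with $t\ge N-2s$.* If $s=(k+1)s_0$, Lemma 5 bounds their sum by $CS\sqrt{Ls_0}\,L\phi$, which is enough.

Otherwise $N\ge4s$, and we treat each local $\Delta$ from Lemma 7. Put $z:=1/(2s)$, $H:=I-(1-z)P$, and $Y:=\mathcal G\Delta\mathcal G$. Then $\Delta=HYH$ and $Hu_{t+1}=u_{t+1}-(1-z)u_t$. With $a:=N-2s$, summation by parts gives
$$\sum_{t=a}^{N-1}\mu_t\Delta u_{t+1}=\mu_{N-1}HYu_N-(1-z)\mu_aHYu_a+\sum_{t=a+1}^{N-1}\mu_{t-1}H^2Yu_t .$$

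Let $\kappa:=Cn/N$, so that $\kappa s\le\phi/2$ by the choice of $c$. For $t\ge a$, Lemma 6 gives
$$\|\mu_tH-z\mu_t\|\le\kappa,\qquad\|\mu_tH^2-z^2\mu_t\|\le3z\kappa .$$
By Lemma 8(b), $|Yu_t|\le C\mathcal Gu_t\le C/z$.

For $t'\in\{t-1,t\}$, the number $z\mu_{t'}\mathcal Gu_t$ is an average of $\mu_{N+j}\Phi$ over $j\ge-1$, in which $|j|$ has mean at most $Cs$. By Lemma 6 it is at most $\phi+C\kappa s$. So the whole sum is at most $C(\phi+\kappa s)\le C\phi$ in absolute value. After summing over the local pieces, this is again enough.

*Step 2: the earlier terms, in cycles.* Assume $N>2s$ and fix a local $\Delta$. Let $U_t:=u_t(\hat x_t)$, stopped at time $N-s$. Let $t_0:=0$, and let $t_1<t_2<\cdots$ be the regeneration times. Put $d_i:=U_{t_{i+1}}-U_{t_i}$. Let $X_i$ be the sum of $\xi_t$ over $t_i\le t<\min(t_{i+1},N-2s)$. By orthogonality of martingale differences,
$$\sum_{t<N-2s}\mu_t\Delta u_{t+1}=\mathbb E\sum_{t<N-2s}\xi_tU_{t+1}=\mathbb E\sum_iX_id_i .$$

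At a regeneration time $t\le N-s$, the martingale takes the deterministic value $g(t):=\nu_Qu_t$. By Lemma 6, $|g(t+1)-g(t)|\le Cn/s$ for $t<N-s$. A cycle that begins before $N-2s$ either ends by $N-s$ or is longer than $s$. In both cases, for $i\ge1$,
$$|d_i|\le C\frac{nN}s\,\psi_i,\qquad\psi_i:=\min\Big(\frac{t_{i+1}-t_i}N,1\Big).$$

The $\psi_i$ of these cycles sum to at most $2$, and each cycle is independent of its starting time. Also $|X_i|$ is at most the number of marks in the cycle. By Lemma 8(a) and (10), the cycles with more than $k$ marks contribute at most $C2^{-k}nN/s\le C\phi$.

The initial piece $i=0$ has $l$ or more marks with probability at most $4^{-l}$. So its contribution on the event of more than $k$ marks is also at most $C\phi$. Hence
$$\Big|\sum_{t<N-2s}\mu_t\Delta u_{t+1}\Big|\le k\,\mathbb E\sum_i|d_i|+C\phi . \tag{11}$$

*Step 3: $g$ has few turning points, up to a small error.* Put $v(t):=g(t+1)-g(t)$ for $0\le t<N-s$. By (10), these times lie in at most $CL$ dyadic ranges $s'\le N-t-1<2s'$, with $s'\ge s$. In such a range, Lemma 6 bounds the $k$-th difference of $v$ by $(Cnk/s')^{k+1}$.

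Cut the range into at most $Cn$ intervals of diameter $\ell\le c's'/n$, with $c'$ small. On each interval, Newton's interpolation formula approximates $v$ by a polynomial of degree less than $k$, with error at most
$$\binom\ell k\Big(\frac{Cnk}{s'}\Big)^{k+1}\le2^{-k}\,\frac{Cnk}s\le\frac{C\phi}N .$$
Cut again at the sign changes of these polynomials. We get $m\le CnL^2$ intervals $I$ and signs $\varsigma_I$ such that $\varsigma_Iv\ge-C\phi/N$ on $I$.

*Step 4: the variation of the martingale.* Let $\varsigma_i$ be the sign of the interval containing $t_i$. It is known at time $t_i$, so
$$\mathbb E|d_i|=2\,\mathbb E(\varsigma_id_i)_-.$$
The cycles with $i\ge1$ that lie in a single interval contribute at most $C\phi$ to $\sum_i(\varsigma_id_i)_-$. There are at most $m+1$ other nonzero terms.

Davis' inequality [24] states that $\mathbb E(\sum d_i^2)^{1/2}\le C\,\mathbb E\sup_t|U_t-U_0|$. Since $0\le U\le1$ and $\mathbb P(\sup U\ge\lambda)\le\phi/\lambda$, this is at most $C\eta(\phi)$. By Cauchy–Schwarz,
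$$\mathbb E\sum_i|d_i|\le C\phi+C\sqrt{m+1}\;\eta(\phi)\le C\sqrt n\,L^2\phi .$$
So (11) is at most $C\sqrt nL^3\phi$. Sum over the pieces of Lemma 7. ∎

*Proof of Theorem 2(a).* Let there be $N+1$ steps. Put $\Phi:=p(\cdot,y)/(Cn)\le1$, so that $\phi=h_T(y)/(Cn)$. Proposition 9 bounds the contribution of the first $N$ steps.

For the last step, (3) gives $|\delta p(\cdot,y)|\le CSn\,\eta(\Phi)$. By concavity, this step contributes at most $CSL\,h_T(y)$ to $|\delta h_T(y)|$. Since $L\le C\log(1/\varepsilon)+\log_+(1/h_T(y))$, the pointwise bound follows after renaming $\iota$.

The two consequences hold because $h\log_+^{3q}(1/h)$ is bounded, and because $h_T\ge e^{-C/\varepsilon^2}$ by (3). ∎

## 5. Examples for linear responses

### 5.1. A long circle in the torus

Both examples are one-dimensional diffusions wound around the torus. For an integer $2\le k\le1/\varepsilon$, put
$$v:=(1,k^{-1},\dots,k^{1-M}),\qquad e:=v/|v|,\qquad u:=|v|/k,\qquad\lambda:=u/\varepsilon .$$
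The line $\mathbb Re$ closes up after length $uk^M$. Use the coordinates $x=u\zeta e+y$, with $\zeta\in\mathbb R/k^M\mathbb Z$ and $y\perp e$. When $M=1$ there is no $y$.

These coordinates are injective for $|y|<c/k$. Indeed, suppose an integer vector $m$ is within $2c/k$ of the line. Then $|m_{j+1}-m_1k^{-j}|<1/k$ for each $j$. By induction on $j$, $k^j$ divides $m_1$ and $m_{j+1}=m_1k^{-j}$. So $m$ is on the line.

Let $\beta_t$ be a smooth drift on the circle with $\|\beta_t\|_{C^2}\le C$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,c/2]$ and supported in $[0,c)$. Put
$$F^\gamma_t:=\chi(k|y|)\big(u\beta_t(\zeta)e-y\big)+\gamma e,\qquad\sigma:=I .$$
Then (1) holds with $K=K(M)$ at every $|\gamma|\le1$, and $S=1/\varepsilon$.

Start at the origin. Until $|y|$ reaches $c/(2k)$, the process $y$ is an Ornstein–Uhlenbeck process, and
$$d\zeta=(\beta_t(\zeta)+\tilde\gamma)\,dt+\lambda^{-1}dW,\qquad\tilde\gamma:=\gamma/u. \tag{12}$$
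The probability that $|y|$ reaches $c/(2k)$ before time $T\ge1$ is at most $CTe^{-c\lambda^2}$.

Suppose that this probability tends to $0$. Suppose also that two values of $\tilde\gamma$ at distance $d$ give probabilities for $\zeta_T$ to lie in some arc that differ by at least $c$. By the mean value theorem, at some intermediate $\gamma$,
$$\int|\partial_\gamma h_T|\ge\frac c{ud}=\frac{cS}{\lambda d}. \tag{13}$$
We then take that value as the origin of the parameter.

### 5.2. A time-dependent amplifier

*Proof of Theorem 1(b).* Take $k\asymp\varepsilon^{-2/(M+2)}$, so that $k^M\asymp\lambda^2\asymp D=\varepsilon^{-2M/(M+2)}$. Let $|\tilde\gamma|\le C/\lambda$. Say that the particle is *at site* $i\in\mathbb Z$ if $|\zeta-i|\le1/10$. Let $\beta^0$ be a smooth $1$-periodic drift equal to $i-\zeta$ when $|\zeta-i|\le1/4$.

We use two operations. Each behaves as described up to a conditional error probability $Ce^{-c\lambda^2}$. This follows from the Gaussian tail bound for the noise on unit time intervals and a union bound.

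*Move from $i$ to a neighbor $i'$.* For time $10$, use a drift equal to $i'-\zeta$ within distance $1/4$ of the segment from $i$ to $i'$. Keep it equal to $\beta^0$ within distance $1/4$ of every other site. A particle at $i$ goes to $i'$, and a particle at any other site stays there.

*Toss.* First use $\beta^0$ for time $\lambda^2$. The law of a particle at site $0$ is then within $Ce^{-c\lambda^2}$ of $\mathcal N(\tilde\gamma,\frac12\lambda^{-2})$ in total variation. Next, for time $2\lambda^2$, use a drift equal to $\zeta$ for $|\zeta|\le1/4$ and to $\beta^0$ for $|\zeta|\ge3/4$. In between, let it point away from $0$ with size at least $1/4$.

Until the particle leaves $[-1/4,1/4]$, we have
$$\zeta_t=e^t\xi-\tilde\gamma-\lambda^{-1}\!\int_t^\infty e^{t-s}dW_s,\qquad\xi:=\zeta_0+\tilde\gamma+\lambda^{-1}\!\int_0^\infty e^{-s}dW_s .$$
Up to the allowed error, three things hold:

- $\xi$ has law $\mathcal N(2\tilde\gamma,\lambda^{-2})$;
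- $|\xi|\ge e^{-\lambda^2}$;
- $|\zeta_t-e^t\xi|\le1/50$ until the exit or time $\lambda^2$.

So the particle exits by time $\lambda^2$ on the side of $\xi$, and ends at site $\operatorname{sgn}\xi$. It reaches $+1$ with probability $\pi=\mathsf N(2\lambda\tilde\gamma)$, where $\mathsf N$ is the normal distribution function. Particles at sites $|i|\ge2$ stay in place.

We now define schedules $\mathcal P_j$ that take a particle from $0$ to $\pm1$ and leave the sites $|i|\ge j+2$ in place. Let $\mathcal P_0$ be the toss. The OR version of $\mathcal P_{j+1}$ is:

1. Run $\mathcal P_j$.
2. Move $1\to2\to\cdots\to j+2$, and move $-1\to0$.
3. Run $\mathcal P_j$ again.
4. Move $j+2\to\cdots\to2\to1$.

This changes the probability of ending at $+1$ from $\pi$ to $1-(1-\pi)^2$. The AND version uses the mirror images of these moves, and changes $\pi$ to $\pi^2$. Alternating the two, $\mathcal P_{2w}$ ends at $+1$ with probability $A^w(\pi)$, the $w$-th iterate of
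$$A(\pi):=1-(1-\pi^2)^2 .$$

The schedule $\mathcal P_{2w}$ has at most $C4^w$ operations and uses at most $4w+5$ sites. Take $w:=\lfloor c_1D\rfloor$ with $c_1$ small. Then the sites fit on the circle. The total error, including exit from the tube, is at most $C\lambda^24^we^{-c\lambda^2}$, which tends to $0$.

The increasing map $A$ fixes $\pi_*:=(\sqrt5-1)/2$, and $A'(\pi_*)=4\pi_*^2>3/2$. So for a small constant $c$,
$$A^w\big(\pi_*+c(2/3)^w\big)\ge\pi_*+c .$$
The two values of $\tilde\gamma$ that give $\pi_*$ and $\pi_*+c(2/3)^w$ are at distance at most $C(2/3)^w/\lambda$. By (13), the response is at least $cS(3/2)^w$. ∎

### 5.3. An autonomous clock

*Proof of Theorem 2(b).* Half of the circle will be a chain of wells, which keeps time accurately. The other half will be flat, so that its crossing time is sensitive to a constant force. The delay accumulates over many turns before the phase is lost.

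Take an even $k\asymp1/(\varepsilon\log\frac1\varepsilon)$, so that $\lambda\asymp\log\frac1\varepsilon$. Write $k^M=2N$ and $H:=\frac32\log N$. Fix a smooth $V_0$ on $[0,1]$ that passes monotonically from $0$ to $2$, then to $1$, then to $3$. Let it be constant on an interval at each of these four values.

Define $V$ on $\mathbb R$, with $V'$ of period $2N$, as follows. For integers $0\le i<N$ and $x\in[0,1]$, put $V(i+x):=3Hi+HV_0(x)$. On $[N,2N]$, let $V$ be constant.

In (12) take $\beta=V'/(2\lambda^2)$ and $\tilde\gamma=-g/(2\lambda^2)$, with $0\le g\le1/N$. Then $\|\beta\|_{C^2}\le C$. With time measured in units of $\lambda^2$, the lift to $\mathbb R$ solves
$$d\zeta=\tfrac12\big(V'(\zeta)-g\big)dt+dW .$$
The hitting time of $b>0$ from $0$ has mean $\Theta_g(b):=\int_0^bm_1$ and variance $\int_0^bm_2$, where
$$m_1(y):=2\int_{-\infty}^ye^{V(z)-V(y)+g(y-z)}dz,\qquad m_2(y):=2\int_{-\infty}^ym_1(z)^2e^{V(z)-V(y)+g(y-z)}dz .$$
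These standard formulas follow because $\Theta_g(\zeta_t)-t$ is a martingale with quadratic variation $\int m_1(\zeta_t)^2dt$.

*Bounds on the moments.* Let $\bar V(y):=\max_{z\le y}V(z)$, so that $d:=\bar V-V$ takes values in $[0,H]$. Put
$$\omega(y):=\int_{-\infty}^ye^{\bar V(z)-\bar V(y)+g(y-z)}dz .$$
Let $\mathcal F$ be the union of the long flat stretches, each prolonged to the right until $V$ has risen by $H$.

On $\mathcal F$ we have $d=0$ and $\omega\le CN$. Elsewhere $\omega\le C$, because $Ne^{-H}\le1$ and $\bar V$ rises by $3H$ across each well. If $d(y)>0$, the set $\mathcal F$ contributes at most $CNe^{-H}=CN^{-1/2}$ to $\omega(y)$.

Now $m_1\le2e^d\omega$, and so
$$m_2(y)\le Ce^{d(y)}\int_{-\infty}^y\omega(z)^2e^{d(z)}\,e^{\bar V(z)-\bar V(y)+g(y-z)}dz .$$
The factor $\omega^2e^d$ is at most $CN^2$ on $\mathcal F$, and at most $CN^{3/2}$ elsewhere. Considering $d(y)=0$ and $d(y)>0$ separately, we get $m_2\le CN^3$ everywhere.

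The integral of $m_1$ over one period is at most $CN^{5/2}$. Over each well it is at least $cN^{3/2}$, as one sees from the plateaus of $V_0$ at $2$ and $1$. Finally, $m_1$ increases with $g$. On the flat stretch alone, its integral exceeds the value at $g=0$ by at least $gN^3/3$.

*Reading the clock.* Let $m:=\lfloor c_1N\rfloor$, and put
$$b_1:=2Nm+3N/4,\qquad b_2:=2Nm+N/4,\qquad T':=\Theta_0(b_1).$$
We have $0<T'-\Theta_0(b_2)\le CN^{5/2}$ and $\Theta_g(b_2)-\Theta_0(b_2)\ge mgN^3/3$. So $\Theta_{g_*}(b_2)=T'$ for some $g_*\le CN^{-3/2}/c_1$.

Take $(g,b)$ to be either $(0,b_1)$ or $(g_*,b_2)$. The hitting times of $b\pm N/10$ have means at distance at least $cN^{5/2}$ from $T'$, on opposite sides. Their variances are at most $Cc_1N^5$. Choose $c_1$ small. By Chebyshev's inequality, with probability at least $0.9$, the particle has hit $b-N/10$ but not $b+N/10$ by time $T'$.

The scale function is $\int e^{-V(y)+gy}dy$. It shows that the probability of ever returning from $b-N/10$ to $b-N/5$ tends to $0$. Hence, with probability at least $0.8$, $\zeta_{T'}$ modulo $2N$ lies in $[0.55N,0.85N]$ when $g=0$, and in $[0.05N,0.35N]$ when $g=g_*$.

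The real time $T=\lambda^2T'$ is polynomial in $1/\varepsilon$, so $Te^{-c\lambda^2}\to0$. By (13), the response is at least $cS\lambda/g_*\ge cSN^{3/2}$. Since $N\asymp(\varepsilon\log\frac1\varepsilon)^{-M}$, this proves the claim. ∎

## 6. Discussions

**Generative models.** The training loss in [1] is the average of $-\log h_T(y_k)$ over the data. For an autonomous model on the torus satisfying (1), with $M\ge2$, Theorem 2 bounds its derivative by $CS\varepsilon^{-3M/2-6-\iota}$. This holds for every data set and every depth $T\ge1$. By Theorem 1(b), no polynomial bound holds uniformly in depth once the coefficients may change with time. These statements concern the exact gradient. They do not bound the variance of a Monte-Carlo estimator or the error of a nearest-neighbor approximation.

**Precision of coefficients.** The class (1) is convex in $(F,a)$, so the upper bounds can be integrated between two systems. Measure coefficient errors in the norm that defines $S$. To determine all marginals at times $T\ge1$ to a fixed small accuracy, $\Theta(\varepsilon^{-2M/(M+2)})$ digits are then sufficient and, in the worst case, necessary. For autonomous systems with $M\ge2$, the corresponding number is $\Theta(\log(1/\varepsilon))$.

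**What remains open.** The drifts in Section 5 are uniformly Lipschitz, but they depend on $\varepsilon$ and are not uniformly $C^2$. We do not claim that one fixed smooth drift attains these rates. We have not found the constant in the exponent of Theorem 1. In Theorem 2, sharpness is proved for drift perturbations and finite $q$. We do not claim it for the supremum norm, or for perturbations of the diffusion alone.
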